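# Iterative Total Variation Schemes Need Not Converge Locally for a Diffusion Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bachmayr and Burger proved local convergence of total variation versions of the iterated Tikhonov, Levenberg-Marquardt and Landweber methods under a nonlinearity condition. They left open the identification of $q$ in $-\operatorname{div}(q\nabla u)=f$ from $L^2$ data, subject to pointwise bounds on $q$. We show that their theorems do not extend to this problem.

Consider a smooth planar domain, a smooth positive $f$, and a generic coefficient in $C\cap W^{1,1}$ strictly between the bounds. For every discrepancy parameter there are noisy data and smooth starting values, arbitrarily close in Bregman distance, for which none of the schemes stops. On the unit disc with $f\equiv1$ we also construct an identifiable coefficient, bounded away from both bounds, that is a $BV$-norm limit of spurious stationary points for exact data. Here the initial subgradients lie in the dual of $BV$.

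In both results the parameters of the iterated Tikhonov method are bounded below. The starting values touch a bound on a small set, which is unavoidable for a stationary point.

AMS Subject classification: 65J22, 65N21, 35R30, 35B27

## 1 Introduction

Bregman iteration [OBG+05] is a standard way of combining total variation with iterative regularization. Bachmayr and Burger [BB09] extended it to nonlinear equations $F(q)=y$ in three ways. Their Theorems 6, 9 and 11 concern starting values that are close to a solution in Bregman distance. They assert that the discrepancy principle with a sufficiently large parameter stops after finitely many steps, and that the stopped iterates accumulate at solutions as the noise vanishes. The main hypothesis is a strong form of the tangential cone condition

$$\|F(\tilde q)-F(q)-F'(q)(\tilde q-q)\|\le\eta\,\|F(\tilde q)-F(q)\|,\qquad \eta<1. \tag{1}$$

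The two-dimensional experiment in [BB09] recovers a diffusion coefficient on the unit disc with $f\equiv1$. As explained in [BB09, Section 4.2], no suitable nonlinearity condition is available for this problem without additional smoothness of $q$. Since the numerical results are good, one might expect that only a better proof is needed.

We show that the conclusions themselves fail. Theorem 7 disproves finite termination for a generic continuous $W^{1,1}$ coefficient between the bounds. Its starting values and subgradients are smooth, but depend on the noisy data. Theorem 13 disproves local convergence for exact data on the unit disc with $f\equiv1$, with subgradients in $BV(\Omega)^*$. In both theorems the pointwise constraints are inactive at the true coefficient and active on a small set at the starting value.

Later analyses of the three schemes obtain stronger modes of convergence, still under cone conditions [JW13; JZ14; JY16]. For diffusion coefficients such conditions have been verified in Sobolev norms that control the maximum norm [HNS95; Han97; KSS09]. Weaker conditions are studied in [Kin17], and spurious stationary points are locally excluded for certain discretized coefficient problems in [Har26]. Our examples rule out every condition that would imply the conclusions of [BB09] on a $BV$ neighbourhood. They do so for positive sources, the favourable case for identifiability and stability [BCD+17].

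We borrow three classical ideas: reading the state equation as a transport equation for $q$ [Ric81], producing anisotropy by lamination [MT97; KV87], and two-scale expansions [BLP78].

## 2 Iteration Schemes

Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain, let $f\in C^\infty(\overline\Omega)$ be positive, and let $0<\underline q<\overline q$. On

$$\mathcal D(F)=\{q\in L^\infty(\Omega):\underline q\le q\le\overline q\}$$

define $F(q)=u\in H_0^1(\Omega)$ by $-\operatorname{div}(q\nabla u)=f$. The data space is $L^2(\Omega)$, with norm $\|\cdot\|$. For $\kappa>0$ put

$$J(q)=\tfrac\kappa2\|q\|^2+|q|_{BV}+\chi_{\mathcal D(F)}(q),\qquad D_\xi(\tilde q,q)=J(\tilde q)-J(q)-\langle\xi,\tilde q-q\rangle,$$

where $\chi_{\mathcal D(F)}$ is the convex indicator function and $\xi\in\partial J(q)\subset BV(\Omega)^*$. The schemes of [BB09] are

$$q_{k+1}\in\arg\min_q\{E_k(q)+\alpha_kD_{\xi_k}(q,q_k)\},\qquad \xi_{k+1}=\xi_k-\alpha_k^{-1}E_k'(q_{k+1}),$$

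with $\alpha_k>0$ and one of the choices

$$E_k(q)=\tfrac12\|F(q)-y^\delta\|^2, \tag{T}$$
$$E_k(q)=\tfrac12\|F(q_k)+F'(q_k)(q-q_k)-y^\delta\|^2, \tag{LM}$$
$$E_k(q)=\langle F(q_k)-y^\delta,F'(q_k)(q-q_k)\rangle. \tag{L}$$

The data satisfy $\|y^\delta-F(q^\dagger)\|\le\delta$. The discrepancy principle stops at the first $k$ with $\|F(q_k)-y^\delta\|\le\tau\delta$.

Every $q\in\mathcal D(F)\cap BV$ has a subgradient $h\mapsto\kappa\int qh+\int z\cdot dDh$, where $z$ is a Borel field with $|z|\le1$ and $Dq=z|Dq|$. For such a subgradient,

$$D_\xi(\tilde q,q)\le\tfrac\kappa2\|\tilde q-q\|^2+2|\tilde q-q|_{BV}\le C\|\tilde q-q\|_{BV},\qquad\tilde q\in\mathcal D(F). \tag{2}$$

### 2.1 Stationary Points

Given $q\in\mathcal D(F)$ and data $y$, set $u=F(q)$ and $r=u-y$. Let $p\in H_0^1(\Omega)$ solve $-\operatorname{div}(q\nabla p)=r$, and put $g=\nabla u\cdot\nabla p$. Then $\langle r,F'(q)h\rangle=-\int gh$.

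**Definition 1.** We call $q\in\mathcal D(F)\cap BV$ a *spurious stationary point* for $y$ if $r\ne0$, the number $\varpi=\|\nabla u\|_\infty\|\nabla p\|_\infty$ is finite, and

$$q=\overline q\ \text{ a.e. on }\{g>0\},\qquad q=\underline q\ \text{ a.e. on }\{g<0\}.$$

**Lemma 2.** *Let $q_0$ be a spurious stationary point for $y^\delta$, and let $\xi_0\in\partial J(q_0)$. Then the iterates of* (LM) *and* (L) *are unique, and $q_k=q_0$ for all $k$. The same holds for* (T) *if $\kappa\underline q\,\alpha_k>2\varpi$ for all $k$.*

*Proof.* Suppose $q_k=q_0$ and $\xi_k\in\partial J(q_0)$. For $q_0+h\in\mathcal D(F)$ we have $\int gh\le0$ and $D_{\xi_k}(q_0+h,q_0)\ge\frac\kappa2\|h\|^2$. For (LM) and (L), convexity gives $E_k(q_0+h)-E_k(q_0)\ge-\int gh\ge0$.

For (T), the function $w=F(q_0+h)-u$ satisfies $\|\nabla w\|\le\|\nabla u\|_\infty\|h\|/\underline q$. Hence

$$E_k(q_0+h)-E_k(q_0)\ge\langle r,w\rangle=-\int gh-\int h\nabla w\cdot\nabla p\ge-\frac{\varpi}{\underline q}\|h\|^2.$$

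In each case $q_0$ is the unique minimizer, and $\xi_{k+1}=\xi_k+g/\alpha_k\in\partial J(q_0)$. □

An elementary observation shows that the constraints must play a role.

**Proposition 3.** *A spurious stationary point equals $\underline q$ or $\overline q$ on a set of positive measure.*

*Proof.* Otherwise $g=0$ a.e. Testing the state equation with $|p|$ gives $\int f|p|=\int q\operatorname{sgn}(p)g=0$. Thus $p=0$ and $r=0$. □

## 3 Failure of the Stopping Rule

Let $\mathcal U$ be the open subset of the Banach space $C(\overline\Omega)\cap W^{1,1}(\Omega)$ on which $\underline q<q<\overline q$ in $\overline\Omega$.

### 3.1 Basic Properties

We call $q\in C^\infty(\overline\Omega)\cap\mathcal D(F)$ *calibrated* if some smooth field $z$ satisfies $|z|\le1$, $z\cdot\nabla q=|\nabla q|$, and $z\cdot\nu=0$ on $\partial\Omega$. Then $\kappa q-\operatorname{div}z$ is a smooth subgradient, and (2) holds for it.

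**Lemma 4.** *The calibrated $q\in\mathcal U$ for which $q$ is constant and $z=0$ on some disc are dense in $\mathcal U$.*

*Proof.* Smooth functions are dense. A correction of size $O(\epsilon)$ with bounded gradient, supported in a boundary layer of width $\epsilon$, lets us assume $\partial_\nu q=0$. The set $V$ of critical values of $q$ on $\overline\Omega$ is then nonempty and compact. It is null by Sard's theorem.

Choose a smooth $\Gamma$ with $\Gamma(0)=0$ and $0\le\Gamma'\le1$, such that $\Gamma'=0$ near $V$ and $\Gamma'=1$ outside a small neighbourhood of $V$. As this neighbourhood shrinks, $\Gamma(q)\to q$ in $\mathcal U$, because $\nabla q=0$ a.e. on $q^{-1}(V)$. Calibrate $\Gamma(q)$ by $z=\omega(q)\nabla q/|\nabla q|$, where the cutoff $\omega$ is $1$ on $\operatorname{supp}\Gamma'$ and $0$ near $V$. Near a critical point of $q$, $\Gamma(q)$ is constant and $z=0$. □

**Lemma 5.** *Fix a smooth $q_*\in\mathcal D(F)$. Suppose $q\in\mathcal D(F)$ equals $q_*$ outside a set $E$, and $G\in L^2$ vanishes outside $E$. If $w\in H_0^1$ solves $\operatorname{div}(q\nabla w)=\operatorname{div}G$, then*

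$$\|\nabla w\|\le C\|G\|,\qquad\|w\|\le C|E|^{7/15}\|G\|.$$

*Proof.* The first bound is the energy estimate. We have $\operatorname{div}(q_*\nabla w)=\operatorname{div}\tilde G$, where $\tilde G=G-(q-q_*)\nabla w$ vanishes outside $E$. Test with the solution $\phi\in H^2\cap H_0^1$ of $-\operatorname{div}(q_*\nabla\phi)=w$, and use $\|\nabla\phi\|_{L^{30}}\le C\|w\|$. □

### 3.2 Two Inclusions and a Laminate

We place two small inclusions on one gradient line of the state. An adjoint state that rises in the first, is constant along the gradient lines between them, and falls in the second satisfies Definition 1. We then reproduce its residual, up to a small relative error, by a laminate of low contrast.

**Proposition 6.** *Let $q_*$ be as in Lemma 4 and let $\gamma>0$. For small $d>0$ there are $q_d^\dagger\in\mathcal U$, data $y_d$, and a calibrated spurious stationary point $q_d$ for $y_d$, such that $\|q_d^\dagger-q_*\|_\infty<\gamma$ and the quantities*

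$$\|q_d^\dagger-q_*\|_{W^{1,1}},\quad\|q_d-q_*\|_{W^{1,1}},\quad\varpi,\quad\|F(q_d)-y_d\|,\quad\frac{\|F(q_d^\dagger)-y_d\|}{\|F(q_d)-y_d\|}$$

*tend to zero with $d$.*

*Proof.* Let $y=F(q_*)$. On the disc from Lemma 4 we have $q_*\equiv c$ and $-c\Delta y=f>0$, so $\nabla y\ne0$ at some point there. After a rigid motion and multiplication of $f$ by a constant, this point is $0$ and $\nabla y(0)=e_1$. Set

$$\ell=d^{2/3},\qquad\ell'=d^{5/6},\qquad\lambda=d^{-3/2},\qquad x^\pm=\pm\ell e_1.$$

*Step 1: the inclusions.* Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Define

$$q_d=q_*+(\overline q-c)\chi(|x-x^-|/d)-(c-\underline q)\chi(|x-x^+|/d).$$

Adding radial fields supported in $d/2<|x-x^\pm|<3d$ to $z$ calibrates $q_d$. Moreover $\|q_d-q_*\|_{W^{1,1}}=O(d)$.

For $u=F(q_d)$, Lemma 5 gives

$$\|\nabla(u-y)\|\le Cd,\qquad\|u-y\|\le Cd^{29/15}. \tag{3}$$

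In particular $\|(q_d-q_*)\nabla u\|_{L^1}\le Cd^2$. With $\varrho=\operatorname{dist}(x,\{x^+,x^-\})$ it follows that

$$|\nabla^i(u-y)|\le Cd^2(d+\varrho)^{-1-i},\qquad i=1,2,3. \tag{4}$$

For $\varrho\ge3d$ this uses the Green function of $q_*$. For $\varrho\le3d$ it follows from (3) and interior estimates at scale $d$.

The functions $(u(x^\pm+dX)-u(x^\pm))/d$ converge in $C^\infty_{\rm loc}$ to the solution $U_\pm$ for a single radial inclusion in the plane. This solution is determined by $U_\pm(0)=0$ and $\nabla U_\pm-e_1\in L^2$. It has the form $h(\rho)\cos\theta$ with $(\rho qh')'=qh/\rho$, so $h'>0$. Thus $\nabla U_\pm$ is a positive multiple of $e_1$ on the horizontal axis.

*Step 2: the gradient lines.* Use this limit for $\varrho\le Kd$, and (4) for $\varrho\ge Kd$, with $K$ large. We obtain $s_0\in(0,\frac12]$, independent of $d$, such that $\partial_1u$ has a uniform positive lower bound on

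$$\Sigma=\{|x_1|\le\ell+d,\ |x_2|\le s_0d\}.$$

On $\Sigma$, the slope $m=\partial_2u/\partial_1u$ satisfies $|m|+d|\nabla m|\le C$ and

$$\int\sup_{x_2}\big(|\nabla m|+d|\nabla^2m|\big)\,dx_1\le C,\qquad\int|m(x_1,0)|\,dx_1=o(d).$$

Indeed, the last integral is $O(\ell^2)+O(d/K)+o(d)$ for every fixed $K$.

By Gronwall's inequality, the gradient lines through $(0,dv)$ with $|v|\le s_1$ run the whole length of $\Sigma$, for some fixed $s_1\in(0,s_0]$. Regard $v$ as a function on the resulting tube. The variational equations give $d|\nabla v|+d^2|\nabla^2v|\le C$. On $|x_1|\le\ell-\ell'$, both $|m|+d|\nabla m|$ and the first integral are $o(1)$ by (4). Hence, uniformly there,

$$v-x_2/d\to0,\qquad d\nabla v\to e_2,\qquad d^2\nabla^2v\to0. \tag{5}$$

*Step 3: the adjoint state.* Put $a=s_1/4$, and fix a nonzero $\beta\in C_c^\infty(0,a)$ of small amplitude. Let $cP\ge0$ be the convolution of $\beta^2$ with three copies of $1_{[0,a]}$. Then $R=cP''$ satisfies

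$$R'=\sum_{j=0}^3(-1)^j\beta_j^2,\qquad\beta_j=\tbinom3j^{1/2}\beta(\cdot-ja),$$

and the $\beta_j$ have disjoint supports.

Let $\psi$ rise from $0$ to $1$ on $|x_1+\ell|\le d/2$ and fall back to $0$ on $|x_1-\ell|\le d/2$, with $\psi^{(i)}=O(d^{-i})$. Define

$$p=d^3\psi(x_1)P(v),\qquad r=-\operatorname{div}(q_d\nabla p),\qquad y_d=u-r,$$

with $p=0$ outside the tube. Then $g=d^3\psi'P(v)\partial_1u$ is positive only where $q_d=\overline q$ and negative only where $q_d=\underline q$. Thus $q_d$ is a spurious stationary point, with $\varpi=O(d^2)$.

Choose a cutoff $\psi_0$ supported in $[-\ell,\ell]$, equal to $1$ for $|x_1|\le\ell-\ell'$, with $|\psi_0'|\le C/\ell'$. Put $r_0=-d\psi_0(x_1)^2R(x_2/d)$. From $|r|\le Cd$ and (5),

$$\|r_0\|\asymp d^{11/6},\qquad\|r-r_0\|=o(d^{11/6}). \tag{6}$$

*Step 4: the laminate.* Set $b_j=\psi_0(x_1)\beta_j(x_2/d)$, $n_j=(1,(-1)^j)$ and $\zeta_j=\lambda n_j\cdot x$. Define

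$$q_d^\dagger=\frac{c}{1+b_j^2+2b_j\cos\zeta_j}\quad\text{on }\operatorname{supp}b_j,$$

and $q_d^\dagger=q_*$ elsewhere. If $\beta$ is small enough, then $q_d^\dagger\in\mathcal U$ and $\|q_d^\dagger-q_*\|_\infty<\gamma$. Also $\|q_d^\dagger-q_*\|_{W^{1,1}}\le C\lambda|\Sigma|=O(d^{1/6})$.

Consider $\tilde y=y-r_0+\lambda^{-1}\sum_jb_j\sin\zeta_j$. On $\operatorname{supp}b_j$, the leading part of $\nabla\tilde y$ is $(1,(-1)^jb_j^2)+n_jb_j\cos\zeta_j$. Its product with $q_d^\dagger$ is exactly

$$ce_1+\frac c2\Big(\frac{1-b_j^2}{1+b_j^2+2b_j\cos\zeta_j}-1\Big)\big(1,-(-1)^j\big).$$

The fraction is a Poisson kernel and has mean one in $\zeta_j$. The last vector is orthogonal to $n_j$. Therefore the second term is the rotated gradient of a compactly supported function, up to $O((\lambda d)^{-1})$. We obtain

$$q_d^\dagger\nabla\tilde y=q_*\nabla y+\nabla^\perp\Psi+G,$$

where $\Psi$ and $G$ are supported in $\Sigma$, and

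$$|G|\le C\Big(\ell+\frac1{\lambda d}+\frac d{\ell'}1_{\{\ell-\ell'\le|x_1|\le\ell\}}\Big).$$

Thus $\|G\|=O(d^{13/12})$, and Lemma 5 gives $\|F(q_d^\dagger)-\tilde y\|=O(d^{67/36})$. The oscillating part of $\tilde y$ has norm $O(d^{7/3})$. With (3) and (6), we conclude that $\|F(q_d^\dagger)-y_d\|=o(d^{11/6})=o(\|r\|)$. □

### 3.3 Generic Nontermination

**Theorem 7.** *There is a dense $G_\delta$ subset of $\mathcal U$ whose elements $q^\dagger$ have the following property. For all $\gamma,\underline\alpha>0$ and $\tau>1$ there are $\delta\in(0,\gamma)$, data with $\|y^\delta-F(q^\dagger)\|\le\delta$, and $q_0,\xi_0\in C^\infty(\overline\Omega)$ with $\xi_0\in\partial J(q_0)$, such that*

$$\|q_0-q^\dagger\|_{BV}+D_{\xi_0}(q^\dagger,q_0)<\gamma,\qquad\|F(q_k)-y^\delta\|>\tau\delta\quad\text{for all }k.$$

*This holds for* (LM) *and* (L) *with arbitrary $\alpha_k>0$, and for* (T) *with $\alpha_k\ge\underline\alpha$.*

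*Proof.* For $l\in\mathbb N$, let $\mathcal O_l$ consist of those $q^\dagger\in\mathcal U$ for which some data $y$ have a calibrated spurious stationary point $q_0$ with

$$\|q_0-q^\dagger\|_{BV}+\varpi+\|r\|<1/l,\qquad\|y-F(q^\dagger)\|<\|r\|/l.$$

This set is open. It is dense by Lemma 4 and Proposition 6, so $\bigcap_l\mathcal O_l$ is dense by Baire's theorem. For $q^\dagger$ in the intersection, take $l$ large, $y^\delta=y$ and $\delta=\|r\|/l$. Then apply (2) and Lemma 2. □

For these $q^\dagger$, condition (1) fails on every $BV$ neighbourhood in $\mathcal D(F)$. Otherwise we would have

$$0\ge\langle r,F'(q_0)(q_0-q^\dagger)\rangle\ge\big(1-\eta-(1+\eta)/\tau\big)\|r\|^2,$$

which is impossible for large $\tau$.

## 4 Failure of Convergence for Exact Data

Now let $\Omega$ be the unit disc and $f\equiv1$. By scaling we assume $\overline q=1$. Noise can no longer absorb approximation errors, so we construct the data first and recover the coefficient exactly by transport.

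### 4.1 Recovery by Transport

Use polar coordinates with $t=\log\rho$. An integer $N\ge3$ will be fixed below, and *symmetric* means invariant under rotation by $2\pi/N$. Let $\mathcal Y_R$ be the set of symmetric $y\in C^\infty(\overline{B_R})$ with $x\cdot\nabla y\le-c_y|x|^2$ for some $c_y>0$.

**Lemma 8.** *For $y\in\mathcal Y_R$ there is a positive continuous $Q[y]$, smooth off the origin, with $-\operatorname{div}(Q[y]\nabla y)=1$ and $Q[y](0)=-1/\Delta y(0)$. It has the following properties, with constants that are locally uniform in $y$ for the $C^3$ norm.*

(a) *$Q[y]+\rho|\nabla Q[y]|\le C$, and $y\mapsto Q[y]$ is continuous from $C^3$ to $C^0$.*

(b) *If $\tilde Q$ is smooth and $-\operatorname{div}(\tilde Q\nabla y)=1+e$, then $|\tilde Q-Q[y]|\le\|e\|_\infty Q[y]$.*

(c) *Let $\tilde Q$ be a smooth solution of $-\operatorname{div}(\tilde Q\nabla y)=1$ for $\rho\ge\rho_0$, with $|\tilde Q|+\rho|\nabla\tilde Q|\le A$ at $\rho=\rho_0$. Then*

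$$|\tilde Q-Q[y]|+\rho|\nabla(\tilde Q-Q[y])|\le C(1+A)\rho_0^2/\rho^2.$$

*Proof.* With $j=-Qy_t$ and $V=y_\theta/y_t$, the equation reads

$$j_t+(Vj)_\theta=e^{2t}. \tag{7}$$

By symmetry, the quadratic Taylor polynomial of $y$ at $0$ is radial. Hence $V$ and its $\theta$-derivatives are $O(e^t)$. Let $X(t';t,\theta)$ be the characteristic through $(t,\theta)$. Then $X_\theta>0$, and $X_\theta^{\pm1}$ and $X_{\theta\theta}$ are uniformly bounded. Define

$$j(t,\theta)=\int_{-\infty}^te^{2t'}X_\theta(t';t,\theta)\,dt'.$$

This gives $Q[y]$ and (a). The flux is bounded, so the equation also holds across the origin. In (b) the same formula holds with an extra factor $1+e$ under the integral. In (c) the difference $\hat j$ of the fluxes solves the homogeneous equation, so $\hat j(t,\theta)=\hat j(\log\rho_0,X)X_\theta$. Thus $\hat j$, $\hat j_\theta$ and $\hat j_t$ are $O((1+A)\rho_0^2)$. □

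### 4.2 The Linearized Problem

In the next lemma, $-\varphi$ will become the adjoint state. The function $M$ will measure how far the true coefficient lies below the stationary one, and $\beta_\pm$ will be laminate amplitudes. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma 9.** *There are $L>2$ and smooth functions $\varphi,M,\beta_+,\beta_-$ of $(s,v)\in\mathbb R\times\mathbb T$ such that:*

(i) *$\varphi=s^3$ and $M=6$ for $s\le1$, while $\varphi=\mathrm{const}+(s-L)^3$ and $M=6$ for $s\ge L-1$;*

(ii) *$\varphi_s\ge0$, and $M>0$ on $S=\operatorname{supp}\varphi_s$;*

(iii) *$M_s=(\partial_s^2+\partial_v^2)^2\varphi+(\beta_+^2-\beta_-^2)_v$;*

(iv) *$\beta_+$ and $\beta_-$ have disjoint compact supports in $\{\varphi_v\ne0\}\setminus S$.*

*Proof.* We proceed forward in $s$, always determining $M$ from (iii). If $a$ vanishes for small $s$, then adding $a(s)G(v)$ to $\varphi$ adds

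$$a'''G+2a'G''+G''''\int_{-\infty}^sa \tag{8}$$

to $M$. Fix a smooth nondecreasing $\chi$ that is $0$ for $s\le0$, equals $e^{-1/s}$ for small $s>0$, and is $1$ for $s\ge1$. We use two operations.

*Steering on a closed arc $I\ne\mathbb T$.* Suppose $M(s_0,\cdot)>0$ on $I$, and let $A$ be affine on $I$. For any sufficiently large $C$, we can continue $\varphi$ on $I$ beyond $s_0$ so that $\varphi_s\ge0$, $M>0$, and eventually $\varphi=C+A$.

To see this, first cut off $\varphi_s$ between $s_0+\frac12$ and $s_0+1$. Then $M$ stays positive for a short time, and afterwards decreases at most linearly. Next add $K\chi(s-s_0)e^{\Lambda v}$. For large $\Lambda$, the increment (8) is positive for all $s>s_0$ and eventually grows linearly. For large $K$ we thus have $M>0$ and $M\to\infty$ uniformly, while $\varphi=P_1(v)$ for $s\ge s_0+1$.

Finally add $\chi(s-s')(C+A-P_1)$, where $C+A\ge P_1$. The change of $M$ during $[s',s'+1]$ is bounded independently of $s'$, and afterwards $M_s=0$. So it suffices to take $s'$ large.

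*Deflection.* Suppose $\varphi_s=0$ and $\varphi_v\ne0$ on $(s',s'+1)\times O$, with $O$ open. For any $\psi\in C_c^\infty(O)$ we can add $\psi'$ to $M$ for $s\ge s'+1$. Take

$$\beta_\pm=\tfrac12\sigma_\pm(s)(\psi\pm\omega),$$

where $\omega\in C_c^\infty(O)$ is $1$ on $\operatorname{supp}\psi$, and the $\sigma_\pm$ have disjoint supports in $(s',s'+1)$ with $\int\sigma_\pm^2=1$. During this interval $M$ changes only outside $S$.

*Step 1: freezing $\varphi$ on $W=[-3,3]$.* Steer $s^3$ on $[-3.1,3.1]$, starting at $s_0=1$. This gives a function $\varphi^W$ equal to $C_1-v$ for $s\ge s_1$. Blend it with $s^3$, using a cutoff in $v$ that is $1$ near $W$. Then $M>0$ for $v$ near $W$, and also for $s$ up to slightly beyond $1$.

Let $G\ge0$ be smooth, vanish exactly on $W$, and equal $e^{-1/\operatorname{dist}(v,W)}$ just outside $W$. Then $G'',G''''\ge-C_2G$ for some $C_2>0$. Solve $\vartheta''''=C_2(2\vartheta''+\vartheta)+\chi$ with $\vartheta=0$ for $s\le0$, and note that $\vartheta,\vartheta''\ge0$. By (8), adding $K\vartheta'(s-1)G(v)$ increases $M$ by at least $K\chi(s-1)G$. For large $K$ we get $M>0$ for all $s\le s_1+3$.

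*Step 2: freezing $\varphi$ everywhere.* Put $s_2=s_1+2$, $I=[2.5,2\pi-2.5]$ and $I^+=[2.4,2\pi-2.4]$. On $I^+$, steer from $s_2$ to $C+v-\pi$ with $C$ large. Choose $P\in C^\infty(\mathbb T)$ such that:

- $P-C$ is odd, and $P=C+v-\pi$ on $I^+$;
- $P\ge C_1-v$ on $W$, with equality on $[0.8,1.2]$;
- $P'$ vanishes only at $\pm2$.

For instance, on $[0,\pi]$ let $P$ descend from $C$ to the line $C_1-v$, follow it, descend more slowly until $v=2$, and then rise to $C+v-\pi$.

On $W$, continue $\varphi$ as $C_1-v+\chi(s-s_2)(P-C_1+v)$. Blend the two continuations, using a cutoff supported in $I^+$ and equal to $1$ near $I$. Then $\varphi_s\ge0$, and $\varphi=P$ for $s\ge s_3$, say. We have $M>0$ on $I$, and $\varphi_s=0$ on $[s_1,\infty)\times[0.8,1.2]$. Set $L/2=s_3+2$.

*Step 3: correcting $M$.* Let $\Psi$ be an even periodic primitive of the odd part of $M(L/2,\cdot)$. Write $-\Psi=\psi_1+\psi_2$, where $\psi_1$ is supported close to $\pm2$ and $\psi_2$ vanishes near $\pm2$. Choose $\psi_0\in C_c^\infty(-3,3)$ that is odd for $|v|\ge1.5$ and satisfies

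$$\psi_0'\ge0\ \text{ off }(0.9,1.1),\qquad\psi_0'>0\ \text{ on }[-2.5,2.5]\setminus(0.9,1.1).$$

Deflect by $K\psi_0+\psi_1$ during $(s_1,s_1+1)$. For large $K$ this makes $M>0$ on $S\cap\{s\le L/2\}$. During $(s_3,s_3+1)$, deflect by $\psi_2-K(\psi_0)_{\rm even}$, which vanishes near the critical points of $P$. Now $M(L/2,\cdot)$ is even.

For $s\ge L/2$ define

$$\varphi(s,v)=2C-\varphi(L-s,-v),\qquad(M,\beta_\pm)(s,v)=(M,\beta_\pm)(L-s,-v).$$

Near $s=L/2$ we have $\varphi=P$ and $M=M(L/2,v)+(s-L/2)P''''$, so this extension is smooth. It satisfies (i)–(iv). □

We transfer these functions to the plane. For $t\ge t_0=1/(2N)$, replace $\varphi$ by $N^{-3}\varphi(Nt,N\theta)$ and $\beta_\pm$ by $\beta_\pm(Nt,N\theta)$, keeping their names. Near $t_0$ we have $\varphi=t^3$.

Extend $\varphi$ radially to the inner disc so that $\Delta\varphi=h(\rho^2)$, with $h$ smooth and $h,h'>0$. This is possible because the required integral $\int_0^{e^{2t_0}}h=6t_0^2$ is smaller than $e^{2t_0}h(e^{2t_0})=6t_0$. Redefine $M$ by

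$$M_t=e^{2t}\Delta^2\varphi+(\beta_+^2-\beta_-^2)_\theta,\qquad M=(\Delta\varphi)_t\ \text{ for }t\le t_0. \tag{9}$$

For $\frac12\le Nt\le L+1$, this differs from the former $M(Nt,N\theta)$ by $O(1/N)$. Let $B'$ be the closed disc of radius $e^{(L+1)/N}$, and now write $S=\operatorname{supp}\varphi_t\subset\mathbb R^2$. We fix $N$ so large that $B'\subset B_2$ and the smooth function

$$m=2e^{-2t}(M+\beta_+^2+\beta_-^2)$$

is positive on $S\cap B'$. This includes the origin, where $m=4h'(0)$.

### 4.3 An Exact Building Block

Put $K=\operatorname{supp}\beta_+\cup\operatorname{supp}\beta_-$. Choose a symmetric cutoff $a$ that is $0$ near $S$ and $1$ near $K\cup(B'\cap\{m\le0\})$. For small $\eta>0$, let $q=1-\eta a$, and solve $-\operatorname{div}(q\nabla U)=1$ in $B_3$ with zero boundary values. Then $U=(9-\rho^2)/4+O(\eta)$ in every $C^i$.

For $U$ and its small symmetric perturbations, define

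$$T=\tfrac12\log\big(4(U(0)-U)\big),\qquad\varphi[U]=\varphi(T,\Theta).$$

Here $\Theta$ is constant along the gradient lines of $U$ and equals $\theta$ at $t=t_0$. It is needed only for $t\ge t_0$, since $\varphi$ is radial for $t\le1/N$. The function $\varphi[U]$ is smooth and equals $\varphi+O(\eta)$ in every $C^i$. For small $\varepsilon>0$ set

$$Y_0=U-\varepsilon\operatorname{div}(q\nabla\varphi[U]).$$

Near $\operatorname{supp}\beta_\pm$ let $\Phi=t\mp\theta$ and $n=\nabla\Phi$. A *profile* is a smooth function of $(x,\zeta)$ that is $2\pi$-periodic in $\zeta$ and vanishes for $x\notin K$. It is evaluated at $\zeta=\lambda\Phi(x)$, where $\lambda$ is a large multiple of $N$. Primes on profiles denote $\zeta$-derivatives.

The next lemma lets us impose a prescribed oscillation on the data by a much smaller oscillation of $q$.

**Lemma 10.** *Fix small $\eta,\varepsilon>0$ and a smooth symmetric $B$ supported in $K$. There is a smooth symmetric $A$ supported in $K$ such that the state $U_\lambda$ of $q_\lambda=q+\lambda^{-2}A\cos\zeta$ satisfies $U_\lambda\to U$ in $C^2$ and*

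$$Y:=U_\lambda-\varepsilon\operatorname{div}(q_\lambda\nabla\varphi[U_\lambda])=Y_0+\lambda^{-1}B\sin\zeta+\lambda^{-2}Y_2+E_\lambda.$$

*Here $Y_2$ is a profile, and $\lambda\|E_\lambda\|_{C^1}+\|E_\lambda\|_{C^2}\to0$.*

*Proof.* Near $K$ we have $\varphi_t(T,\Theta)=0$, while $\varphi_\theta(T,\Theta)$, $n\cdot\nabla U$ and $n\cdot\nabla\Theta$ do not vanish.

Try $\tilde U=U+\sum_{i=3}^5\lambda^{-i}U_i$, with profiles of mean zero. The term of order $\lambda^{-1}$ in the state equation vanishes if

$$U_3=-\frac{A\,n\cdot\nabla U}{q|n|^2}\sin\zeta.$$

The next two orders determine $U_4''$ and $U_5''$. These equations are solvable because the terms of order $\lambda^{-2}$ and $\lambda^{-3}$ in $q_\lambda\nabla\tilde U$ have mean zero. The residual is a finite sum of profiles with factors $\lambda^{-4}$ or smaller, hence $O(\lambda^{i-7/2})$ in $C^{i,1/2}$. Since $\|q_\lambda\|_{C^{i,1/2}}\le C(1+\lambda^{i-3/2})$, Schauder estimates and induction give

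$$\|U_\lambda-\tilde U\|_{C^{i+2,1/2}}\le C\lambda^{i-7/2},\qquad0\le i\le3.$$

Similarly, try $\tilde\Theta=\Theta+\sum_{i=3}^5\lambda^{-i}\Theta_i$, with

$$\Theta_3=-\frac{n\cdot\nabla\Theta}{n\cdot\nabla U}U_3.$$

This removes the term of order $\lambda^{-2}$ from $\nabla\tilde U\cdot\nabla\tilde\Theta$. The next term has mean zero and is removed by $\Theta_4$. Choose $\Theta_5$ to remove the oscillating part at order $\lambda^{-4}$. Then

$$\|\nabla U_\lambda\cdot\nabla\tilde\Theta\|_{C^i}\le C\lambda^{i-9/2},\qquad1\le i\le4.$$

The field $\nabla U_\lambda$ is bounded in $C^2$ and is $O(\lambda^{i-2})$ in $C^i$ for $i=3,4$. Also $\Theta_\lambda-\tilde\Theta$ vanishes at $t=t_0$. Differentiating its transport equation and integrating along characteristics therefore gives the same four bounds for $\Theta_\lambda-\tilde\Theta$. Consequently,

$$\varphi[U_\lambda]=\varphi[U]+\varphi_\theta(T,\Theta)\big(\lambda^{-3}\Theta_3+\lambda^{-4}\Theta_4\big)+O(\lambda^{i-9/2})\quad\text{in }C^i.$$

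Substitution yields the asserted expansion, with $\|E_\lambda\|_{C^i}=O(\lambda^{i-5/2})$ for $i=1,2$. The coefficient of $\lambda^{-1}$ is

$$-\varepsilon\varphi_\theta\big(q|n|^2\Theta_3''-A\sin\zeta\;n\cdot\nabla\Theta\big)=2\varepsilon A\varphi_\theta\,(n\cdot\nabla\Theta)\sin\zeta,$$

which determines $A$ from $B$. □

**Proposition 11.** *For every sufficiently small $\mu>0$ and every $c\in(\underline q+\mu,1-\mu)$ there are symmetric objects as follows: a function $Z\in\bigcap_R\mathcal Y_R$, a smooth bounded domain $G\ni0$ bounded by a level curve of $Z$, and $q,U,p\in C^\infty(\overline G)$. They satisfy:*

(i) *$Z+|x|^2/(4c)$ has compact support.*

(ii) *In $G$, $-\operatorname{div}(q\nabla U)=1$ and $-\operatorname{div}(q\nabla p)=U-Z\not\equiv0$. On $\partial G$, $p=0$, $\nabla p=0$ and $U=Z$.*

(iii) *$\underline q\le q\le1$, and $g=\nabla U\cdot\nabla p\ge0$ vanishes where $q<1$. Near $0$, $q=1$ and $g\ge c'|x|^2$ for some $c'>0$.*

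(iv) *$Q[Z]$ takes values in a compact subset of $(\underline q+\mu,1-\mu)$.*

(v) *The solution of $-\operatorname{div}(q^{\rm out}\nabla Z)=1$ outside $G$ with $q^{\rm out}\partial_\nu Z=q\,\partial_\nu U$ on $\partial G$ takes values in a compact subset of $(\underline q,1)$.*

*Proof.* We choose $\eta$, then $\varepsilon$, then $1/\lambda$ small. Let $b=\sqrt{8\varepsilon}\,e^{-t}(\beta_++\beta_-)$, and apply Lemma 10 with $B=b\,n\cdot\nabla Y_0/|n|^2$. The resulting $Y$ is close to $(9-\rho^2)/4$ in $C^1$, and in $C^2$ off $K$. In particular $Y\in\mathcal Y_3$.

*The coefficient of $Y$.* Put

$$Q_0=\frac{q-\varepsilon m}{1+b\cos\zeta},\qquad H_0=Q_0(\nabla Y_0+nB\cos\zeta).$$

Then $n\cdot H_0$ is independent of $\zeta$. With $\Pi$ the projection onto $n^\perp$, the mean of $H_0$ in $\zeta$ is

$$\langle H_0\rangle=(q-\varepsilon m)\Big(\nabla Y_0+\big((1-b^2)^{-1/2}-1\big)\Pi\nabla Y_0\Big).$$

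On $\operatorname{supp}\beta_\pm$, the second summand has $(t,\theta)$-components $-\varepsilon\beta_\pm^2(1,\pm1)$ to leading order. Hence

$$-\operatorname{div}\langle H_0\rangle=1+\varepsilon e^{-2t}\big[e^{2t}\Delta^2\varphi-M_t+(\beta_+^2-\beta_-^2)_\theta\big]+O(\varepsilon\eta+\varepsilon^2).$$

The bracket vanishes by (9).

Now let $\tilde Q=Q_0+\lambda^{-1}Q_1$. The term of order $\lambda^{-1}$ in the flux $\tilde Q\nabla(Y-E_\lambda)$ is

$$H_1=Q_1(\nabla Y_0+nB\cos\zeta)+Q_0(\nabla B\sin\zeta+nY_2').$$

Since $n\cdot(\nabla Y_0+nB\cos\zeta)\ne0$, we can choose the profile $Q_1$ so that $(n\cdot H_1)'=\operatorname{div}\langle H_0\rangle-\operatorname{div}_xH_0$. Then

$$-\operatorname{div}(\tilde Q\nabla Y)=1+O(\varepsilon\eta+\varepsilon^2)+o(1)\qquad(\lambda\to\infty).$$

Lemma 8(b) gives $|Q[Y]-Q_0|\le C(\varepsilon\eta+\varepsilon^2)$ for large $\lambda$, with $C$ independent of $\eta$ and $\varepsilon$.

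On $B'\cap\{a<1\}$ we have $b=0$, and $m$ has a positive lower bound $m_0$, so $Q_0\le1-\varepsilon m_0$. On $\{a=1\}$ we have $Q_0\le1-\eta+C\sqrt\varepsilon$. Therefore $Q[Y]<1$ on $B'$. Moreover $Q[Y]$ is as close to $1$ as we wish on $B_3$.

*The adjoint state.* From now on write $q,U,T,\Theta$ for the quantities belonging to $q_\lambda$. Let

$$G=\{T<L/N\}\Subset B',\qquad p=\varepsilon\big(\varphi|_{t=L/N}-\varphi[U]\big).$$

Then $g=-\varepsilon\varphi_t(T,\Theta)\nabla U\cdot\nabla T\ge0$. It is supported close to $S$, where $q=1$. Near $0$ it is comparable to $|\nabla U|^2$, since $h(0)>0$. This proves (iii).

Near $\partial G$ we have $q=1$ and $p=-\varepsilon(T-L/N)^3$. Thus (ii) holds with $Y$ in place of $Z$. On $\partial G$, $Y$ equals a constant $Y_G$, and

$$\partial_\nu Y=\partial_\nu U-6\varepsilon|\nabla T|^3<\partial_\nu U<0.$$

So $q^{\rm out}<1$ on $\partial G$.

*Extension to the plane.* Using a fixed cutoff in $2<\rho<3$, join $Y$ to $(9-\rho^2)/4$. Outside $G$ the result is $C^2$-close to this paraboloid. By (7), $Q[Y]$ and $q^{\rm out}$ are uniformly close to $1$.

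Fix $c_*\in(\underline q,1)$ independently of the small parameters. Replace $Y$ by $\Gamma(Y)$, where $\Gamma$ is the identity above $Y_G$, $1\le\Gamma'\le1/c_*$, and $\Gamma'=1/c_*$ below $Y_G-\iota$. This divides both coefficients by $\Gamma'(Y)$. For small $\iota$, their values lie in a compact subset of $(\underline q,1)$. Take $\mu$ so small that this subset and $c_*$ lie in $(\underline q+\mu,1-\mu)$.

For $\rho\ge3$ the function is radial, so both fluxes have the form $\rho^2/2+O(1)$. In a distant annulus, change $-2Y_\rho/\rho$ monotonically from $1/c_*$ to $1/c$. The coefficients stay within $O(\rho^{-2})$ of the interval between $c_*$ and $c$, which gives (iv) and (v). Subtracting one constant from this function and from $U$ yields $Z$ with (i). □

### 4.4 Accumulation of Stationary Points

Call $y\in\mathcal Y_1$ *admissible* if $y=0$ on $\partial\Omega$ and $\underline q+\mu<Q[y]<1-\mu$ on $\overline\Omega$. Then $F(Q[y])=y$. Call a spurious stationary point *centred* if, near $0$, it equals $1$ and satisfies $|\nabla u|\le C|x|$ and $g\ge c'|x|^2$ for some $C,c'>0$.

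**Lemma 12.** *Let $y$ be admissible, and let $\omega\in C_c^\infty(\Omega)$ be radial and equal to $1$ near $0$. For small $\sigma>0$ there is a smooth $\pi_\sigma$, supported in $\operatorname{supp}\omega$, such that $y_\sigma=y+\Delta\pi_\sigma$ is admissible and has a centred spurious stationary point $q_\sigma$. As $\sigma\to0$,*

$$\sup\frac{|\nabla\pi_\sigma|}{|x|}+\|\Delta\pi_\sigma\|+\|Q[y_\sigma]-Q[y]\|_{W^{1,1}}+\|q_\sigma-Q[y_\sigma]\|_{BV}+\varpi\to0.$$

*Proof.* Apply Proposition 11 with $c=Q[y](0)$. Put

$$W=Z+\frac{|x|^2}{4c},\qquad E=y-y(0)+\frac{|x|^2}{4c}=O(|x|^3).$$

Choose $R$ with $\overline G\cup\operatorname{supp}W\subset B_R$, and a radial cutoff $\omega_0\in C_c^\infty(B_{2R})$ equal to $1$ on $B_R$. Then $W_\sigma=W-\sigma^{-2}\omega_0E(\sigma\,\cdot)$ tends to $W$ in $C^\infty$. Let $P_\sigma$ be its Newton potential, so that $\Delta P_\sigma=W_\sigma$, and define

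$$\pi_\sigma(x)=\sigma^4\omega(x)P_\sigma(x/\sigma).$$

The Hessians of $P_\sigma$ are uniformly bounded, and $\nabla P_\sigma(0)=0$ by symmetry. On $\operatorname{supp}\nabla\omega$, the function $\sigma^4P_\sigma(\cdot/\sigma)$ is $O(\sigma^4|\log\sigma|)$ in every $C^i$. This proves the first two limits.

On $B_{R\sigma}$ we have $y_\sigma=y(0)+\sigma^2Z(\cdot/\sigma)$, and $\sigma^{-2}(y_\sigma(\sigma\,\cdot)-y(0))\to Z$ in $C^\infty_{\rm loc}$. Outside $B_{2R\sigma}$, $y_\sigma$ agrees with a function $\hat y_\sigma$ that equals $y$ on a fixed neighbourhood of $0$ and tends to $y$ in $C^\infty$. Hence $y_\sigma\in\mathcal Y_1$.

In $\sigma G$ define

$$q_\sigma=q(\cdot/\sigma),\qquad u_\sigma=y(0)+\sigma^2U(\cdot/\sigma),\qquad p_\sigma=\sigma^4p(\cdot/\sigma).$$

Outside, put $u_\sigma=y_\sigma$ and $p_\sigma=0$, and determine $q_\sigma$ from (7) with continuous normal flux. The state and adjoint equations then hold weakly in $\Omega$.

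Let $\tilde Q$ be either $Q[y_\sigma]$ or $q_\sigma$. After rescaling, $\tilde Q$ converges locally uniformly to $Q[Z]$ in the first case, and to $q^{\rm out}$ outside $G$ in the second. On $B_{2R\sigma}$ it satisfies $|\tilde Q|+\rho|\nabla\tilde Q|\le C$, apart from a bounded jump of $q_\sigma$ along $\sigma\partial G$. Lemma 8(c) gives

$$|\tilde Q-Q[\hat y_\sigma]|+\rho|\nabla(\tilde Q-Q[\hat y_\sigma])|\le C\sigma^2/\rho^2,\qquad\rho\ge2R\sigma.$$

Thus $\|\tilde Q-Q[\hat y_\sigma]\|_{BV}=O(\sigma)$, while $Q[\hat y_\sigma]-Q[y]\to0$ in $C^1$.

For the pointwise bounds, use the last display on $\rho\ge R'\sigma$ with $R'$ large and fixed. On $\rho\le R'\sigma$, use the rescaled convergence and Proposition 11(iii)–(v). It follows that $y_\sigma$ is admissible and $q_\sigma\in\mathcal D(F)$. By Proposition 11(ii) and (iii), $q_\sigma$ is a centred spurious stationary point, with $\varpi=O(\sigma^3)$. □

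We return to a general upper bound for the statement of the main result.

**Theorem 13.** *Let $\Omega$ be the unit disc, $f\equiv1$, $c\in(\underline q,\overline q)$ and $\gamma>0$. There are $\mu>0$ and $q^\dagger\in W^{1,1}(\Omega)$ with*

$$\underline q+\mu\le q^\dagger\le\overline q-\mu,\qquad\|q^\dagger-c\|_{W^{1,1}}<\gamma,$$

*such that $q^\dagger$ is the only solution of $F(q)=F(q^\dagger)$ in $\mathcal D(F)$, and the following holds.*

*The exact data $F(q^\dagger)$ have spurious stationary points $q^{(l)}$, with subgradients $\xi^{(l)}\in BV(\Omega)^*$, such that*

$$\|q^{(l)}-q^\dagger\|_{BV}+D_{\xi^{(l)}}(q^\dagger,q^{(l)})\to0.$$

*Started at $(q^{(l)},\xi^{(l)})$, the schemes* (LM) *and* (L) *give $q_k=q^{(l)}\ne q^\dagger$ for all $k$ and any $\alpha_k>0$. For every $\underline\alpha>0$ and all sufficiently large $l$, so does* (T) *with $\alpha_k\ge\underline\alpha$.*

*Proof.* Normalize $\overline q=1$, and choose $\mu$ so small that Proposition 11 applies and $y_0=(1-\rho^2)/(4c)$ is admissible. Apply Lemma 12 repeatedly, obtaining $y_l=y_{l-1}+\Delta\pi_l$ and a centred spurious stationary point $q^{(l)}$ for $y_l$.

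We arrange that the earlier stationary points survive each step. At step $l$, choose the support of $\omega$ inside $B_{1/l}$ and inside the neighbourhoods on which $q^{(1)},\dots,q^{(l-1)}$ are centred. These coefficients equal $1$ there. Changing the data by $\Delta\pi_l$ therefore leaves their states unchanged and adds exactly $\pi_l$ to their adjoint states. Each $g$ changes by $\nabla u\cdot\nabla\pi_l=o(1)|x|^2$.

Choose $\sigma$ so small that the sum in Lemma 12 is less than $2^{-l-1}\gamma$. For each earlier point, require also that its constant $c'$, its residual norm and its value of $\varpi$ change by at most $2^{-l-1}$ times their original values.

Then $Q[y_l]$ converges in $W^{1,1}$ to a coefficient $q^\dagger$ with the stated bounds, and $y_l\to y^\dagger=F(q^\dagger)$. For each fixed stationary point the adjoint states converge in $W^{1,\infty}$, and the residual stays nonzero. Hence every $q^{(l)}$ is a spurious stationary point for $y^\dagger$. Moreover $\varpi\to0$ and $q^{(l)}\to q^\dagger$ in $BV$. The assertions about the schemes follow from (2) and Lemma 2.

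It remains to prove uniqueness. Away from $0$, $y^\dagger$ locally equals some $y_l$. So it is smooth there, $y_t^\dagger<0$, and flux balance gives $\int|y_t^\dagger|\,d\theta\le\pi\rho^2/\underline q$. If $F(q)=y^\dagger$, then $j=(q-q^\dagger)y_t^\dagger$ is a locally bounded weak solution of the homogeneous form of (7), with smooth velocity. Hence $\int|j|\,d\theta$ is independent of $t$. Since it is $O(\rho^2)$, it vanishes, and $q=q^\dagger$. □

Exact data are allowed at every noise level, and the iterates in Theorem 13 never move. No stopping rule can therefore make the schemes convergent from these starting values.

By contrast, global minimizers of $\frac12\|F(q)-y^\delta\|^2+\alpha J(q)$ converge to this $q^\dagger$ in $L^1$ when $\alpha\to0$ and $\delta^2/\alpha\to0$. This follows from uniqueness and the usual compactness argument [AV94].

## 5 Conclusions

The local convergence theory of [BB09] cannot be extended to the diffusion problem with pointwise bounds, even for a positive source and a true coefficient strictly between the bounds. Finite termination fails generically in $C\cap W^{1,1}$. On the unit disc with $f\equiv1$, convergence can fail for exact data. Requiring the starting value to be close in the $BV$ norm does not help.

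By Proposition 3, the stationary points cannot also be made close to these coefficients in $L^\infty$. Our results are therefore consistent with the experiments in [BB09], where the constraints stay inactive. We do not claim that the stationary points attract nearby starting values. Two questions remain open: whether the schemes converge from $L^\infty$-close starting values, and whether Theorem 13 holds with subgradients in $L^2$.
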